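\documentclass[twocolumn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\Xamb}{\mathcal X_{\mathrm{ambiguous}}}
\newcommand{\Xpos}{\mathcal X_{+}}
\newcommand{\ysco}{y_{\mathrm{sco}}}
\newcommand{\upp}{\partial_{\mathrm{upp}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Optimality of Causal Classifiers\\
after Strategic Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

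\begin{document}
\maketitle

\begin{abstract}
When users (e.g., loan applicants) respond to a classifier by changing features
that cause their outcome, they can remove errors that an unobserved confounder
would otherwise make unavoidable. \citet{gois2026role} prove that, if ambiguity
can be resolved with bounded effort, a causal classifier has zero $0$-$1$ loss
after every sufficiently large adaptation. We revisit this theorem.
First, we prove it with one application of the triangle inequality, replacing two
geometric lemmas and a three-case analysis. Second, since the new argument never
uses monotonicity or continuity of the outcome score, the theorem holds without
them. Finally, we show that the remaining assumption is necessary for a
distribution-free guarantee, and that the budget threshold we obtain cannot be
lowered by any classifier.
\end{abstract}

\section{INTRODUCTION}

People who are subject to a published decision rule have reason to adjust their
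features to it \citep{hardt2016strategic}. Some adjustments only change the
prediction, while others also change the outcome being predicted
\citep{miller2020strategic}. An institution can put the second kind to use: by
demanding more, it can lead agents to feature values where their outcome is no
longer in doubt.

\citet[Theorem~4.6]{gois2026role} make this precise for outcomes that depend on
causal features and on an unobserved confounder. They show that a single
classifier, which ignores spurious features, makes no errors once agents'
budgets are large enough. Their proof is geometric. It orders the feature space
by an orthant, extracts upper and lower envelopes from the zero sets of the
score, shows that the envelopes partition the space, bounds the gap between
them, and then follows three groups of agents through adaptation.

In this paper we prove the same theorem without any of these steps. We look only
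at the point where an agent ends up, and show that if this point could be
misclassified, the agent had a better option. The proof is one paragraph long
and relies on no earlier result. We then show that its hypothesis and its budget
threshold are tight. These later results are not needed for the theorem.

\section{RELATED WORK}

This paper belongs to the study of strategic classification
\citep{hardt2016strategic} with features that affect outcomes
\citep{miller2020strategic,horowitz2023causal}. We build directly on
\citet{gois2026role}, to whom the model, the theorem and its cross-entropy
corollary are due. So is the idea of accepting only points that are positive in
every latent state, a region that they describe through its boundary. Theirs is
the only earlier proof of the theorem that we know of. We do not revisit their
results on stochastic outcomes or incentive alignment.

Our argument is also close to work on conservative classification of improving
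agents. \citet{ahmadi2022classification} maximize true positives while allowing
no false positives. Most relevant is \citet[Section~2]{attias2025pac}, who
observe that a classifier without false positives has zero loss if each false
negative can reach an accepted point; \citet{sharma2025conservative} develop
this further. Their observation concerns labels determined by the observed
features, and it is the principle behind our proof. Our contribution is to
apply it to all latent states at once, and to see that the bounded-effort
assumption is then already the reachability condition, so that no geometry is
left to analyze. Combining two successive moves into one is likewise a standard
device, familiar from revelation principles for strategic reporting
\citep[e.g.,][]{krishnaswamy2021classification}.

\section{SETTING}

We work in the deterministic model of \citet{gois2026role}. An agent has
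features $x=(x_c,x_s)\in\X=\X_c\times\X_s$ and a latent state $u\in\U$, where
$\X_c\subseteq\R^{d_c}$ holds the \textbf{causal features} and
$\X_s\subseteq\R^{d_s}$ the \textbf{spurious features}. All three sets are
non-empty, and the joint distribution of $(x,u)$ is arbitrary. A real-valued
score determines the outcome,
\begin{equation}
  y(x_c,u)=1\{\ysco(x_c,u)\ge0\}.
\end{equation}
A classifier is any map $h:\X\to\{0,1\}$. It is \textbf{causal} if it does not
depend on $x_s$.

Acceptance is worth $\delta\ge 0$ to an agent, and movement is charged in an
$L_p$-norm, $1\le p\le\infty$. An agent at $x$ therefore moves to a best
response
\begin{equation}\label{eq:br}
  \Delta_h(x;\delta)\in\argmax_{x'\in\X}\ \delta h(x')-\|x'-x\|_p ,
\end{equation}
selected by some tie-breaking rule. Its latent state is unchanged. Writing
$z=\Delta_h(x;\delta)$, the post-adaptation loss is
\begin{equation}
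  \mathcal L(h,\delta)=\mathbb E_{x,u}\big[1\{h(z)\ne y(z_c,u)\}\big].
\end{equation}
The model presupposes that the maximum in \eqref{eq:br} is attained.
Appendix~\ref{app:exist} shows that this costs nothing.

\textbf{Main idea.} If the institution accepts only points that are positive in
every latent state, the only possible error is a rejected agent at an ambiguous
point. Such an agent could gain $\delta$ for a bounded extra cost. When $\delta$
is large, no best response ends at such a point.

\section{OPTIMALITY OF CAUSAL CLASSIFIERS WITHOUT MONOTONICITY}

We begin with the two regions of causal feature space that the argument uses.

\begin{definition}
(Positive and ambiguous domains) Let
\begin{align*}
 \Xpos&=\{x_c\in\X_c: y(x_c,u)=1\text{ for all }u\},\\
 \Xamb&=\{x_c\in\X_c\setminus\Xpos:\\
      &\qquad\quad y(x_c,u)=1\text{ for some }u\}.
\end{align*}
\end{definition}

Our only hypothesis is Assumption~4.2 of \citet{gois2026role}. We call its
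constant $r$, to keep it apart from the budget.

\begin{assumption}\label{ass:comp}
(Ambiguity compensation) There is a finite $r\ge0$ such that every
$x_c\in\Xamb$ admits a vector $v$ with $\|v\|_p\le r$ and $x_c+v\in\Xpos$.
\end{assumption}

In the loan example, an applicant whose repayment depends on hidden
circumstances can always make it certain by a bounded change in causal features
such as income.

\begin{theorem}\label{thm:main}
(Zero post-adaptation loss) Under Assumption~\ref{ass:comp}, let
$h_c(x)=1\{x_c\in\Xpos\}$. For every $\delta>r$, every $x\in\X$ and every best
response $z$ of $x$ to $h_c$,
\[
  h_c(z)=y(z_c,u)\quad\text{for all }u\in\U .
\]
In particular, with $e=r+1$, the causal classifier $h_c$ satisfies
$\mathcal L(h_c,\delta)=0$ for all $\delta\ge e$, under any tie-breaking rule.
If ties are broken toward acceptance, one can take $e=r$.
See Appendix~\ref{app:main} for the proof.
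\end{theorem}

This contains Theorem~4.6 of \citet{gois2026role}, which asserts the existence
of a finite $e$ and such a causal classifier under two further hypotheses: that
$\ysco$ is continuous in $x_c$, and that it is nondecreasing in $x_c$ along one
orthant shared by all $u$. Appendix~\ref{app:examples} gives a non-monotone
setting that is now covered.

Their cross-entropy guarantee (Corollary~4.7) follows as well. We use the
convention $0\log0=0$.

\begin{corollary}\label{cor:ce}
(Zero cross-entropy) Under Assumption~\ref{ass:comp} and for $\delta>r$, the
probability estimate $\hat f=h_c$ has zero cross-entropy loss at every
post-adaptation point. Proof in Appendix~\ref{app:main}.
\end{corollary}

\section{NECESSITY OF THE BUDGET}

We now ask whether another classifier, perhaps one using spurious features,
could succeed with a smaller budget. Write $\dist$ for $L_p$ distance, with
$\dist(\cdot,\varnothing)=\infty$ and $\sup\varnothing=0$.

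\begin{definition}
(Compensation radius)
\[
  \rho=\sup_{x_c\in\Xamb}\dist(x_c,\Xpos)\in[0,\infty].
\]
\end{definition}

Assumption~\ref{ass:comp} says exactly that $\rho<\infty$. It holds for every
$r>\rho$, and also for $r=\rho$ when $\Xpos$ is closed.

\begin{proposition}\label{pro:sharp}
(Sharp threshold) If $\delta>\rho$, then $h_c$ has zero post-adaptation loss
for every distribution of $(x,u)$. If $\delta<\rho$, no classifier, causal or
not, has this property. Proof in Appendix~\ref{app:sharp}.
\end{proposition}

Assumption~\ref{ass:comp} is thus necessary for a guarantee that holds for all
populations. The proof of \citet{gois2026role} also names a threshold, the
\emph{max-gap}, although their theorem only claims that one exists. For
completeness, Appendix~\ref{app:gap} checks that $\rho$ is at most the max-gap
for continuous monotone scores on $\R^{d_c}$.

\section{CONCLUSION}

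In this work we showed that the optimality of causal classifiers after
adaptation follows from comparing two options of a single agent. The shape of
the ambiguous domain plays no role; all that matters is how far its points lie
from the positive domain. Like the original theorem, ours concerns existence,
and deploying $h_c$ requires knowing $\Xpos$. Estimating this set under
confounding, and finding the best classifier for a given population when
$\delta<\rho$, are not addressed here.

\clearpage
\onecolumn
\appendix

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\section{Zero loss of the causal classifier}

\subsection{Proof of the theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z$ be a best response of $x$, and suppose that $h_c(z)\ne y(z_c,u)$ for
some $u$. Accepted points have outcome $1$, so $h_c(z)=0$ and $y(z_c,u)=1$;
that is, $z_c$ is ambiguous. By Assumption~\ref{ass:comp}, some accepted point
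$w=(z_c+v,z_s)$ has $\|w-z\|_p\le r$. For $\delta>r$, the triangle inequality
gives
\begin{equation}\label{eq:key}
  \delta h_c(w)-\|w-x\|_p
  \;\ge\;\delta-r-\|z-x\|_p
  \;>\;\delta h_c(z)-\|z-x\|_p ,
\end{equation}
contradicting the optimality of $z$. Hence the loss is $0$ at every $(x,u)$,
and so is its expectation. For $\delta=r$, \eqref{eq:key} holds with $\ge$, so
$w$ is an accepted best response, and a rule that breaks ties toward acceptance
does not select $z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
By the theorem, $\hat f(z)=y(z_c,u)\in\{0,1\}$. The realized outcome is
assigned probability $1$, and the loss is $-\log1=0$.
\end{proof}

\subsection{Existence of best responses}\label{app:exist}

Let $h(x)=1\{x_c\in S\}$, where $S\subseteq\X_c$ is closed in $\R^{d_c}$. If
$S$ is empty, staying at $x$ is a best response. Otherwise $x_c$ has a nearest
point $a\in S$, and the better of $x$ and $(a,x_s)$ is a best response. In that
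case we also have $h=1\{f\ge0\}$ for the continuous function
$f(x)=-\dist(x_c,S)$. When $\X_c$ is closed and the score is continuous in
$x_c$, the set $\Xpos=\bigcap_u\{x_c\in\X_c:\ysco(x_c,u)\ge0\}$ is closed, so
all of this applies to $h_c$.

If $\Xpos$ is not closed, accept instead a maximal subset $S\subseteq\Xpos$
whose points are at mutual distance at least $1$. This set is closed. Its
points have outcome $1$ in every latent state, and by maximality every point of
$\Xpos\cup\Xamb$ is within $r+1$ of one of them. The proof above then applies
with $r+1$ in place of $r$. Thus, for any domain and any score satisfying
Assumption~\ref{ass:comp}, some causal classifier admits best responses and has
zero loss for all $\delta\ge r+2$.

\section{Sharpness of the threshold}

\subsection{Lower bound on the budget}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
If $\delta>\rho$, apply Theorem~\ref{thm:main} with any $r\in(\rho,\delta)$.

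Conversely, suppose that $h$ has zero loss at budget $\delta$ for every
distribution, and hence for every point mass. Take $x$ with $x_c$ ambiguous and
let $z=\Delta_h(x;\delta)$. Since $y(z_c,u)=h(z)$ for all $u$, the point $z_c$
is not ambiguous, so $z\ne x$. Staying has non-negative utility, so
$\delta h(z)\ge\|z-x\|_p>0$. Therefore $h(z)=1$, which gives $z_c\in\Xpos$ and
$\dist(x_c,\Xpos)\le\|z-x\|_p\le\delta$. Taking the supremum over $x_c$ yields
$\rho\le\delta$.
\end{proof}

\subsection{Comparison with the max-gap}\label{app:gap}

This subsection serves only to compare constants. Let $\X_c=\R^{d_c}$, and let
the score be continuous in $x_c$ and nondecreasing along a fixed orthant.
Reflecting coordinates, we may take this to be the positive orthant. Write
$a\preceq b$ and $a\prec b$ for weak and strict inequality in every coordinate.
The objects in Appendix~A of \citet{gois2026role} are
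\begin{gather*}
 \partial_u=\{b:\ysco(b,u)=0,\ \ysco(a,u)<0\text{ for all }a\prec b\},
 \qquad B=\textstyle\bigcup_u\partial_u,\\
 \upp=\{b\in B:\text{no }b'\in B\text{ has }b\prec b'\},
 \qquad \text{max-gap}=\sup_{b\in B}\dist(b,\upp).
\end{gather*}

\begin{proposition}
(No loss in the constant) In this setting, Assumption~\ref{ass:comp} implies
$\rho\le\text{max-gap}$.
\end{proposition}

\begin{proof}
If no point is ambiguous then $\rho=0$, so fix an ambiguous point $a_0$. The
set $\Xpos$ is then non-empty and upward closed. Let $\one=(1,\dots,1)$, and
consider $t\mapsto\ysco(a+t\one,u)$ for any $a$ and $u$. This function is
non-negative for large $t$, because $a+t\one$ eventually dominates a point of
$\Xpos$. It is negative whenever $a+(t+r)\one\preceq a_0$. Indeed, otherwise
some point of $\Xpos$ would lie within $r$ of $a+t\one$, hence below $a_0$,
forcing $a_0\in\Xpos$. Being continuous and nondecreasing, the function has a
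least zero $t_u(a)$, and it is non-negative exactly for $t\ge t_u(a)$. Every
point strictly below $a+t_u(a)\one$ is below $a+t\one$ for some $t<t_u(a)$, so
$a+t_u(a)\one\in\partial_u$.

If $b\in\upp$, it follows that $t_u(b)\le0$ for all $u$. Thus
$\upp\subseteq\Xpos$. If $a$ is ambiguous, then $t_u(a)\le0$ for some $u$, so
there is $b\in B$ with $b\preceq a$. Translation by $a-b$ maps $\Xpos$ into
itself, and therefore
\[
 \dist(a,\Xpos)\le\dist(b,\Xpos)\le\dist(b,\upp)\le\text{max-gap}.\qedhere
\]
\end{proof}

\section{Example Settings}\label{app:examples}

\textbf{A non-monotone outcome.} Let $\X_c=\R$, $\U=\{0,1\}$ and
$\ysco(x_c,u)=1+u-|x_c|$, so that the feature can be either too low or too
high. Here $\Xpos=[-1,1]$, $\Xamb=\{x_c:1<|x_c|\le2\}$ and $\rho=1$. The score
is monotone in neither direction, yet $h_c$ has zero loss for all $\delta>1$.

\medskip\noindent
\textbf{An empty envelope.} Let $\X_c=\R$, $\U=(0,1)$ and
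$\ysco(x_c,u)=x_c-u$. The score is continuous and increasing, and
Assumption~\ref{ass:comp} holds with $r=1$. However, $B=(0,1)$ has no largest
point, so $\upp$ is empty and cannot serve as a decision boundary. Defining the
classifier through $\Xpos=[1,\infty)$ avoids this difficulty, and
Theorem~\ref{thm:main} again gives zero loss for all $\delta>1$.

\end{document}
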